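# Order-Optimal First-Come-First-Served Dispatch in Balanced Two-Dimensional Systems with Pairwise Overlapping Service Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Police departments let neighboring units share the calls near their common border. Xing, Zhu, and Xie characterized the workloads that such overlaps can attain. We study how much they reduce delay. Consider $I$ identical exponential servers with Poisson demand, each sharing a region of demand of order $\delta$ with each of a bounded number of neighbors. Suppose that splitting shared calls evenly gives every server load $1-\varepsilon\ge1/2$. Suppose also that every set of $k\le I/2$ servers has at least order $\sqrt k$ shared regions on its boundary, as in a compact planar city. We prove that under first-come-first-served (FCFS) dispatch, with calls going to the longest idle eligible server, the mean number of calls per server has order

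$$\frac1\delta\log\Big(1+\frac\delta\varepsilon\Big)+\frac1{\varepsilon I},$$

uniformly in $\delta$, $\varepsilon$, and $I$. No nonanticipating policy achieves a smaller order, and the best static routing has order $1/\varepsilon$. The square root in the boundary condition cannot be replaced by a smaller power. We extend the upper bound to unbalanced demand with an explicit penalty. For every connected balanced system with such overlaps, we also show that the heavy-traffic loss relative to complete pooling is governed by the cover time of the overlap graph.

## 1. Introduction

Emergency service systems divide a city into beats and assign a unit to each. When staff is short, the units are almost always busy and calls wait. Pooling all units would remove much of this wait, but would send them far from their beats. Overlapping service regions are a compromise in which a unit helps only its neighbors.

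Xing, Zhu, and Xie (2023) extended the hypercube model of Larson (1974) to this setting. They characterized the attainable workloads and showed that static random routing attains all of them. Their Atlanta case study found that partial overlap needs almost as few cars for stability as complete pooling. Three questions about delay remain.

First, it is unclear how much delay a thin overlap can remove. Their truncated hyperlattice model is justified in light traffic, and its size grows combinatorially with the number of units. The systems that motivate it are large and congested.

Second, it is unclear whether the benefit requires a sophisticated dispatcher. They point out that conventional FCFS may be inefficient, but no estimate of the loss is available.

Third, the role of geography is unknown. Stability only asks that each group of units have some spare capacity, and so it does not distinguish a compact district from a long corridor.

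We address these questions for Poisson demand and identical exponential servers. Except in the second half of item 2, each overlapping region is shared by two servers, these regions have comparable demand of order $\delta$, and each server has a bounded number of them. Our contributions are as follows.

1. *A delay law in two dimensions.* Suppose that even splitting gives every server load $1-\varepsilon\ge 1/2$, and that the overlap graph satisfies a square-root boundary condition. Then the mean number of calls per server under FCFS has order $\delta^{-1}\log(1+\delta/\varepsilon)+1/(\varepsilon I)$. Global information, priorities, and preemption improve it by at most a constant factor (Corollary 1).

2. *Unbalanced demand and larger overlaps.* Under the same boundary condition, we bound FCFS in terms of any stable static policy, with a penalty for its distance from even splitting (Theorem 1). Randomly restricting each call's eligible servers removes the penalty. This also handles regions shared by many servers, provided the static flow gives neighboring servers shares of order $\delta$ (Corollary 2).

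3. *The price of partial overlap on any connected graph.* For balanced systems in heavy traffic, the excess over complete pooling is $\delta^{-1}(\sqrt{t_{\rm cov}/I}+\log I)$, up to constant factors and an additive constant. Here $t_{\rm cov}$ is the cover time of the overlap graph (Theorem 2).

4. *Limits of the law.* It fails if the square root is replaced by a smaller power, and it can fail for plain FCFS if demand is unbalanced. On a balanced square torus, Join-the-Idle-Queue remains of order $1/\varepsilon$ (Section 4).

Our approach is to follow the time at which each server will be free. In steady state these times form a random surface over the map. Spare capacity pulls the surface down, idleness acts as a floor, and overlaps tie neighboring heights together. The mean queue length is the mean height above the floor. We bound it by estimating the probability that the surface stays flat when the floor is removed.

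Section 2 reviews related work. Section 3 presents the model and the main results, Section 4 works out grid examples, and Section 5 discusses limitations. Proofs are in the E-Companion.

## 2. Related works

Work on hypercube models has concentrated on computing the steady state of a given system (Larson 1974, Xing et al. 2023, Hua et al. 2026). For load balancing under compatibility constraints, stability is well understood (Cruise et al. 2020). The delay results of Tsitsiklis and Xu (2017), Weng et al. (2020), and Rutten and Mukherjee (2024) concern neighborhoods that grow with the system. For limited connectivity, Goldsztajn and Ferragut (2025) prove geometric lower bounds on occupancy, and our Proposition 1 is in the same spirit. We know of no published logarithmic upper bound for FCFS on a two-dimensional network of bounded degree.

A related difficulty appears in graphical balanced allocation, which has no service process. The bounds of Peres et al. (2015) for the local greedy rule are logarithmic on expanders but polynomial on grids. Bansal and Feldheim (2022) obtain polylogarithmic bounds with a global rule. Okechukwu (2026) proves lower bounds for local rules on cycles and rectangular tori. Kraizberg (2026) uses effective resistance to analyze an averaging process that moves load after it arrives.

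Our starting point is the product form of Adan and Weiss (2014) for FCFS with assignment to the longest idle server. Its relation to least-workload routing is known (Ayesta et al. 2018, Gardner and Righter 2020). Lemma 1 is a workload version of that product form and serves only as a tool. Product forms of this kind involve exponentially many terms, although Bonald et al. (2017) give efficient recursions for lines and rings. Fazel-Zarandi and Kaplan (2018) proposed an electrical approximation for FCFS matching rates.

The surface that arises here is the continuous solid-on-solid model. Logarithmic height above a wall is a known phenomenon for lattice interfaces on $\mathbb Z^2$ (Bricmont et al. 1986, Velenik 2004). We need estimates that are uniform over finite irregular graphs and allow a nonconstant external field. We use the Gaussian mixture method of Biskup and Kotecký (2007) and Brydges and Spencer (2012). From Sellke (2024) we take the comparison with independent resistances and its combination with Gaussian correlation inequalities. Bounding resistance through isoperimetry is also an established idea (Benjamini and Kozma 2005).

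## 3. Proposed framework

### 3.1. Problem setup and key assumptions

We use the hypergraph model of Xing et al. (2023). The server set $\mathcal I$ has size $I\ge2$, and service times are independent exponentials of mean one. Calls arrive in independent Poisson streams. Those from the primary region of server $i$ have rate $\lambda_i$ and can be served only by $i$. Those from an overlapping region $e\in\mathcal E$ have rate $\lambda_e$ and can be served by any server in $e\subseteq\mathcal I$. Every server is eligible for some demand, and the total rate is $\lambda$.

The demand trapped in a server set $S$ is $D(S)=\sum_{i\in S}\lambda_i+\sum_{e\subseteq S}\lambda_e$. A *static policy* $\eta$ sends a call from $e$ to server $i$ with probability $\eta_e(i)$. Its flows and workloads are

$$x_{ei}=\lambda_e\eta_e(i),\qquad a_i(\eta)=\lambda_i+\sum_{e\ni i}x_{ei}.$$

Each result states which of the following assumptions it uses.

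**(P) Pairwise overlaps.** Every overlapping region has two servers, the graph $(\mathcal I,\mathcal E)$ is connected, and for some $\delta>0$ and $\Delta\ge2$,

$$\lambda_e\ge2\delta\quad(e\in\mathcal E),\qquad \sum_{e\ni i}\lambda_e\le2\Delta\delta\quad(i\in\mathcal I).$$

In particular, degrees are at most $\Delta$.

**(G) Square-root boundary condition.** For some $\alpha\in(0,1]$, the set $\partial S$ of edges leaving $S$ satisfies

$$|\partial S|\ge\alpha\sqrt{|S|}\qquad\text{whenever }|S|\le I/2.$$

**(B) Balance.** For some $\varepsilon\in(0,1/2]$, we have $\lambda_i+\frac12\sum_{e\ni i}\lambda_e=1-\varepsilon$ for every $i$.

Condition (G) needs no lattice structure. Partition a square or a disc into beats with areas bounded below and perimeters bounded above, and join beats that share a border of positive length. By the relative isoperimetric inequality, a union of $k\le I/2$ beats has a boundary inside the city of length at least order $\sqrt k$. Each adjacent pair accounts for a bounded length, so (G) holds with $\alpha$ independent of $I$.

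### 3.2. Clearing-time model for FCFS dispatch

#### 3.2.1. Dispatch policies and performance measure

A *nonanticipating policy* decides at each time which eligible call each server works on, with at most one server per call. It may use the whole history, randomize, preempt, and idle. It does not know future arrivals or remaining service times. This class includes the Markovian dispatch policies of the hyperlattice model.

Let $N(t)$ be the number of calls in the system, starting empty. We measure performance by the mean number of calls per server,

$$L=\liminf_{T\to\infty}\frac1{IT}\int_0^T\mathbb E N(t)\,dt .$$

In steady state, the mean time a call spends in the system is $LI/\lambda$.

Under *FCFS*, a server that becomes free takes the oldest waiting call for which it is eligible. An arriving call that finds eligible idle servers goes to the one that has been idle longest. This rule is local and uses no arrival rates. Its Markov chain is ergodic when $D(S)<|S|$ for all nonempty $S$ (Adan and Weiss 2014).

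#### 3.2.2. State representation

Consider the calls that have arrived by time $t$. Let $t+w_i(t)$ be the time at which server $i$ finishes the last of those that it serves. A positive $w_i$ is a backlog, and a negative $w_i$ is minus the elapsed idle time. Write $w_i^\pm=\max(\pm w_i,0)$.

Under FCFS, no call is affected by later arrivals. Each call goes to the eligible server that is first done with earlier calls. Hence all coordinates of $w$ decrease at unit speed, and an arrival replaces the smallest eligible coordinate $w_i$ by $w_i^+$ plus its service time. The dispatcher does not need to observe $w$.

**Lemma 1.** *If $D(S)<|S|$ for all nonempty $S$, the stationary density of $w$ is $p(w)=Z^{-1}\exp(-H(w))$, where*

$$H(w)=\sum_iw_i^+-\sum_i\lambda_iw_i-\sum_{e\in\mathcal E}\lambda_e\min_{i\in e}w_i. \tag{1}$$

*Moreover, $L^{\rm FCFS}=I^{-1}\sum_i\mathbb E w_i^+$.*

### 3.3. A lower bound for all policies

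A server that can reach only slightly more demand than its capacity needs a long queue nearby to avoid idling.

**Proposition 1.** *Let $\lambda=(1-\varepsilon)I$ with $0<\varepsilon\le1/2$. Suppose every region has at most $d$ eligible servers, and $\lambda_i+\sum_{e\ni i}\lambda_e\le1+\beta$ for all $i$, where $\beta>0$. Then every nonanticipating policy has*

$$L\ge\max\left\{\frac1{4d\beta}\log\Big(1+\frac\beta{2\varepsilon}\Big),\ \frac1{2\varepsilon I}\right\}.$$

### 3.4. Surface-based characterization

#### 3.4.1. Reduction to a free surface

Assume (P). Orient each edge $e=(i,k)$, and write $\nabla_ew=w_i-w_k$ and $\kappa_e=\lambda_e/(2\delta)\in[1,\Delta]$. The *free surface* is the random vector $\phi$ in $V=\{\phi\in\mathbb R^{\mathcal I}:\sum_i\phi_i=0\}$ with density proportional to

$$\exp\Big(-\sum_e\kappa_e|\nabla_e\phi|\Big).$$

Its law does not depend on the primary rates. Put $\Phi=\mathbb E\max_i\phi_i$.

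We measure the distance of a static policy from even splitting by

$$J(\eta)=\sum_{e=\{i,k\}}\log\frac1{4\eta_e(i)\eta_e(k)}\in[0,\infty].$$

It vanishes for even splitting and is quadratic in small deviations from it.

**Lemma 2.** *Assume (P), and let $\eta$ satisfy $a_i(\eta)\le1-\varepsilon$ for all $i$, where $\varepsilon>0$. Then $L^{\rm FCFS}\le1/\varepsilon$, and for every $A>0$,*

$$L^{\rm FCFS}\le\frac{1+J(\eta)}{\varepsilon I}+\min\left\{\frac\Phi\delta,\ \frac A\delta+\frac1{\varepsilon I}\log\frac1{\mathbb P(\|\phi\|_\infty\le A)}\right\}. \tag{2}$$

The quantity $\Phi$ grows with $I$, so a bound that is uniform in the size of the city must use the second option. The next lemma shows that confining the entire surface to a logarithmic band has a small cost per server.

**Lemma 3.** *Under (P) and (G), there is $C=C(\alpha,\Delta)$ such that for all $0<h\le1/2$,*

$$\mathbb P\big(\|\phi\|_\infty\le C\log(1/h)\big)\ge\exp\big(-CIh\log(1/h)\big).$$

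#### 3.4.2. Delay in two-dimensional systems

**Theorem 1.** *Assume (P) and (G). For every $\varepsilon>0$ and every static policy $\eta$ with $\max_ia_i(\eta)\le1-\varepsilon$,*

$$L^{\rm FCFS}\le\frac C\delta\log\Big(1+\frac\delta\varepsilon\Big)+\frac{1+J(\eta)}{\varepsilon I},$$

*where $C$ depends only on $\alpha$ and $\Delta$.*

FCFS does not use $\eta$, so the bound can be minimized over static policies. For balanced systems it matches Proposition 1.

**Corollary 1 (Order-optimality of FCFS).** *Assume (P), (G), and (B), and put*

$$L_*=\frac1\delta\log\Big(1+\frac\delta\varepsilon\Big)+\frac1{\varepsilon I}.$$

*There are $c,C>0$, depending only on $\alpha$ and $\Delta$, such that*

$$cL_*\le\inf_{\pi\ \mathrm{nonanticipating}}L^\pi\le L^{\rm FCFS}\le CL_*.$$

In this setting the best static policy has $L=(1-\varepsilon)/\varepsilon$, and the comparison has three operational consequences. An overlap with $\delta\le\varepsilon$ gives only a constant-factor improvement. Any fixed overlap, however thin, reduces $1/\varepsilon$ to $\log(1/\varepsilon)$ in a large city. Finally, once a zone has about $\delta/\varepsilon$ servers, enlarging it no longer improves the order of delay.

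#### 3.4.3. General overlapping regions

When demand is unbalanced or regions have many servers, a static flow can correct the imbalance while FCFS handles the fluctuations. The flow may, for example, be a water-filling flow of Xing et al. (2023), if it meets the condition below.

**Corollary 2.** *Consider any hypergraph and a static policy with flows $x_{ei}$ and workloads at most $1-\varepsilon$, where $0<\varepsilon\le1/2$. Let $\Gamma$ be a graph on $\mathcal I$ that satisfies (G) and has degrees at most $\Delta$, with $\Delta\ge2$. Suppose each edge $\{i,k\}$ of $\Gamma$ lies in a region $e$ with $x_{ei},x_{ek}\ge\delta>0$. Then each call can be restricted, independently at random, to one or two of its eligible servers so that FCFS has $L\le C(\alpha,\Delta)L_*$.*

*Suppose in addition that all workloads equal $1-\varepsilon$, all regions have at most $\Delta$ servers, and $\sum_{e\ni i}\lambda_e\le2\Delta\delta$ for all $i$. Then every nonanticipating policy for the original system has $L\ge c(\Delta)L_*$.*

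#### 3.4.4. The price of partial overlap

We now drop (G). Let $t_{\rm cov}$ be the expected time for simple random walk on the overlap graph to visit every vertex, from the worst starting vertex. Put

$$\mathcal T=\sqrt{t_{\rm cov}/I}+\log I.$$

**Theorem 2.** *Assume (P). There are $c,C>0$, depending only on $\Delta$, with the following properties.*

1. *Under (B), $L^{\rm FCFS}\le 1/(\varepsilon I)+C\mathcal T/\delta$.*
2. *Fix overlap rates with $\frac12\sum_{e\ni i}\lambda_e<1$ for all $i$, and choose the primary rates to satisfy (B). Then*

$$\liminf_{\varepsilon\downarrow0}\Big(L^{\rm FCFS}-\frac1{\varepsilon I}\Big)\ge\frac{c\,\mathcal T}\delta-1.$$

The completely pooled $M/M/I$ system has $L$ within one of $1/(\varepsilon I)$. Theorem 2 therefore identifies the largest additive loss of FCFS over all loads in (B), up to constant factors and an additive constant.

Planar graphs of bounded degree have $t_{\rm cov}\ge c(\Delta)I\log^2I$ (Jonasson and Schramm 2000). For every such map, $\mathcal T$ is thus of order $\sqrt{t_{\rm cov}/I}$. This is $\log I$ for a square grid and $\sqrt I$ for a single row of beats.

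## 4. Synthetic examples

In this section the servers form an $n\times b$ torus with $3\le b\le n$. Each pair of neighbors shares a region of rate $2\delta$, and $\varepsilon\le\delta\le1/10$. The *nominal load* of server $i$ is $\lambda_i+4\delta$. Counting the rows and columns that meet both $S$ and its complement gives

$$|\partial S|\ge\min\{2\sqrt{|S|},\,b\}\qquad(|S|\le I/2). \tag{3}$$

In particular, square tori satisfy (G).

### 4.1. Two canonical policies

Xing et al. (2023) analyze static routing and Join-the-Idle-Queue (JIQ). Here JIQ sends a shared call to the idle server if exactly one of the two is idle, and otherwise splits evenly. Neither policy captures the logarithmic gain.

**Proposition 2.** *On a torus satisfying (B), $L^{\rm JIQ}\ge(1-\varepsilon)/((1+4\delta)\varepsilon)$.*

### 4.2. Unbalanced demand

FCFS tolerates local imbalances much larger than the spare capacity. On an even square torus, let the nominal loads be $1-\varepsilon\pm\sqrt{\varepsilon\delta}$ in a checkerboard pattern, so that even splitting is unstable. Moving demand $\sqrt{\varepsilon\delta}/4$ across each edge restores balance with $J(\eta)\le\varepsilon I/(4\delta)$. By Theorem 1 and Proposition 1, plain FCFS is still order-optimal.

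Imbalances that must be carried across the city behave differently.

**Proposition 3.** *Let $b=n\ge4$ be even, $\delta=1/10$, and $\varepsilon=\delta/(10n)$. Let the nominal load be $1-\varepsilon+1.8\delta$ in column $0$, $1-\varepsilon-1.8\delta$ in column $n/2$, and $1-\varepsilon$ elsewhere. Then FCFS is stable but $L^{\rm FCFS}\ge n/16-3$. The policy of Corollary 2 has $L=O(\log n)$.*

### 4.3. Corridors

**Proposition 4.** *On a torus satisfying (B), for every integer $1\le\ell\le n/2$,*

$$L^{\rm FCFS}\ge\frac1{64}\min\left\{\frac1{\varepsilon\ell b},\ \frac1\delta\sqrt{\frac\ell b}\right\}.$$

Fix $0<\gamma<1/2$ and take $b\asymp I^\gamma$, $\varepsilon=1/I$, and $\delta=1/10$. By (3), condition (G) holds with $|S|^\gamma$ in place of $\sqrt{|S|}$. Choosing $\ell\asymp I^{(2-\gamma)/3}$ gives $L^{\rm FCFS}\ge cI^{(1-2\gamma)/3}$, whereas $L_*=O(\log I)$. The exponent $1/2$ in (G) is therefore sharp.

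## 5. Discussions

In a balanced compact city with pairwise overlaps, FCFS obtains the best possible order of delay. Condition (G) suggests why the plane is the borderline case. A group of $k$ servers can pass demand of order $\delta\sqrt k$ across its boundary, and the fluctuations of its own demand also grow like $\sqrt k$. Planar geometry thus gives every group a form of square-root safety staffing.

The results have limits. They concern averages over servers and do not identify leading constants. As in the hyperlattice model, travel does not affect service times. We also assume identical exponential servers, and the proof does not apply to Join-the-Shortest-Queue. For unbalanced systems, Theorem 1 is only an upper bound, and we have not determined the exact order of FCFS delay.

---

# E-Companion

## EC1. Notation and quoted results

| Notation | Description |
|---|---|
| $h=\varepsilon/\delta$ | Ratio of spare capacity to overlap |
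| $\mathbf 1$, $\mathbf 1_i$ | All-ones vector and $i$th coordinate vector |
| $K$ | Graph Laplacian, $\langle f,Kf\rangle=\sum_e(\nabla_ef)^2$ |
| $K_r$ | Laplacian with resistances $r$, $\langle f,K_rf\rangle=\sum_e(\nabla_ef)^2/r_e$ |
| $\zeta$ | Centered Gaussian vector on $V$ with covariance $K^{-1}$ |

Inverses and determinants are taken on $V$, and $\|\cdot\|$ is the Euclidean norm. We use the following results.

**(T1) FKG inequality** (Karlin and Rinott 1980). Under a log-supermodular density, and in particular under a product density, two increasing functions are nonnegatively correlated, as are two decreasing ones. Hence reweighting by a nonnegative increasing function makes the law stochastically larger, and a decreasing one makes it smaller.

**(T2) Šidák's inequality** (Šidák 1967). A centered Gaussian vector satisfies $\mathbb P(\|X\|_\infty\le A)\ge\prod_i\mathbb P(|X_i|\le A)$.

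**(T3) Sudakov–Fernique inequality.** If centered Gaussian vectors satisfy $\mathbb E(X_i-X_k)^2\le\mathbb E(Y_i-Y_k)^2$ for all $i,k$, then $\mathbb E\max X_i\le\mathbb E\max Y_i$.

**(T4) Generic chaining.** Let $d_{ik}^2=\mathbb E(\zeta_i-\zeta_k)^2$. Suppose a centered vector $X$ satisfies $\mathbb P(|X_i-X_k|\ge y)\le2\exp(-c\min\{y^2/d_{ik}^2,y\})$ for all $y>0$. Then $\mathbb E\max X_i\le C(c)(\mathbb E\max\zeta_i+\log I)$. This combines Theorems 1.2.7 and 2.1.1 of Talagrand (2005), since the $\gamma_1$ functional of the discrete metric on $I$ points is $O(\log I)$.

**(T5) Cover times** (Ding et al. 2012). On every connected graph, $t_{\rm cov}\asymp|\mathcal E|(\mathbb E\max\zeta_i)^2$, with universal constants.

## EC2. Technical proofs

### EC2.1. Proof of Lemma 1

Let $F(S)$ be the total rate of the regions with an eligible server in $S$, and let $S_t=\{i:w_i>t\}$. Then

$$H(w)=\int_0^\infty\big(|S_t|-D(S_t)\big)\,dt+\int_0^\infty F(\{i:w_i<-t\})\,dt.$$

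Each integrand is bounded away from zero when its set is nonempty. Hence $H(w)$ is at least a positive multiple of $\|w\|_\infty$, and $Z<\infty$.

Write $H(w)=\sum_iw_i^+-G(w)$. For almost every $w$, an arrival goes to server $i$ with probability $\partial_iG(w)/\lambda$. Suppose the state just before an arrival has density $p$. The density just after it is

$$\frac1\lambda\sum_{i:w_i>0}\int_{-\infty}^{w_i}\partial_iG(u,w_{-i})\,p(u,w_{-i})\exp(-w_i+u^+)\,du=\frac{m(w)}\lambda\,p(w),$$

where $m(w)$ counts the positive coordinates. Indeed, the integrand equals $Z^{-1}\exp(-\sum_kw_k^+)\,\partial_u\exp G(u,w_{-i})$, and $G\to-\infty$ as $u\to-\infty$.

Since $G(w+t\mathbf 1)=G(w)+\lambda t$, the density just before the next arrival is

$$Z^{-1}\exp(G(w))\int_0^\infty m(w+t\mathbf 1)\exp\Big(-\sum_i(w_i+t)^+\Big)dt=p(w).$$

Thus $p$ is invariant for the chain seen by arrivals.

From any state, the following has positive probability: the system empties, the next $I$ calls occupy the $I$ servers, and one more call arrives before any completion. On this event, that call sees independent exponential coordinates. Every invariant law therefore dominates a positive multiple of one fixed law. Distinct ergodic laws are mutually singular, so $p$ is the only invariant law. It is also the time-stationary law because arrivals are Poisson.

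Finally, $\sum_iw_i^+$ is the unfinished work in the system. Given the number of calls present, each has mean remaining service time one. Hence $\mathbb EN=\sum_i\mathbb Ew_i^+$. ∎

### EC2.2. Proof of Proposition 1

The process $N$ rises at rate $(1-\varepsilon)I$ and falls at rate at most $I$. It dominates an $M/M/1$ queue with load $1-\varepsilon$, which gives the second bound.

For the first bound, assume $L<\infty$ and let $T\to\infty$ along a sequence attaining the liminf. Since $\mathbb EN(t)\ge\mathbb EN(T)-\lambda(T-t)$, we have $\int_0^T\mathbb EN(t)\,dt\ge(\mathbb EN(T))^2/(2\lambda)$. So $\mathbb EN(T)=o(T)$.

Choose a uniform time in $[0,T]$ and a uniform server. Let $X$ be the number of calls present for which that server is eligible. Counting departures shows that the server is idle with probability $\varepsilon_T=\varepsilon+\mathbb EN(T)/(IT)\to\varepsilon$.

For each server, the count of eligible calls rises at rate at most $1+\beta$. It falls at rate at least one while that server is busy. Starting from zero, it makes no more jumps from $k+1$ to $k$ than from $k$ to $k+1$. Therefore

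$$\mathbb P(X=k+1)\le(1+\beta)\,\mathbb P(X=k)+\mathbb P(X=k+1,\ \text{idle}).$$

The server is idle when $X=0$. Induction gives $\mathbb P(X=k)\le\varepsilon_T(1+\beta)^k$, and hence

$$\mathbb P(X<k)\le\varepsilon_T(\exp(\beta k)-1)/\beta.$$

Let $t=\beta^{-1}\log(1+\beta/(2\varepsilon))$. Both $\mathbb P(X<\lfloor t\rfloor)$ and $\mathbb P(X<1)$ are at most $1/2+o(1)$. Thus $\mathbb EX\ge t/4-o(1)$. Each call is counted by at most $d$ servers, so $dL\ge t/4$. ∎

### EC2.3. Two auxiliary lemmas

The upper comparison in the first lemma is a case of Sellke (2024, Theorem 2.10). We include its short proof.

**Lemma EC1.** *Assume (P). There is a random vector $r=(r_e)$ such that, given $r$, the free surface is centered Gaussian with covariance $K_r^{-1}$. The vector $r$ is stochastically smaller than a vector of independent exponentials with means $2/\kappa_e^2\le2$. It is stochastically larger than $(g_e^2/\Delta^2)_e$, where the $g_e$ are independent standard normals.*

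*Proof.* Apply to each edge the identity

$$\exp(-\kappa|x|)=\frac\kappa{\sqrt{2\pi}}\int_0^\infty r^{-1/2}\exp\Big(-\frac{x^2}{2r}-\frac{\kappa^2r}2\Big)dr.$$

This gives the conditional law of $\phi$. Integrate out $\phi$ and use the matrix-tree theorem. With sums over spanning trees $T$, the density of $r$ is proportional to

$$\Big(\sum_T\prod_{e\notin T}r_e\Big)^{-1/2}\prod_e\exp(-\kappa_e^2r_e/2)=\Big(\sum_T\prod_{e\in T}r_e^{-1}\Big)^{-1/2}\prod_er_e^{-1/2}\exp(-\kappa_e^2r_e/2).$$

The left side is a decreasing reweighting of independent exponentials. The right side is an increasing reweighting of the law of $(g_e^2/\kappa_e^2)_e$. Apply (T1) and $\kappa_e\le\Delta$. ∎

**Lemma EC2.** *Assume (P). For $i\in\mathcal I$ and $0<m\le1$, let $u\in V$ solve $(K+m)u=\mathbf 1_i-\mathbf 1/I$. Then $|\nabla_eu|\le1$ for all $e$. If (G) also holds, then with $\ell=2\Delta/\alpha^2$,*

$$\|\nabla u\|^2+m\|u\|^2=u_i\le R(m):=\ell\,\big(2+\log_2(1/m)\big).$$

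*Proof.* The vector $v=u+\mathbf 1/(mI)$ solves $(K+m)v=\mathbf 1_i$. It is nonnegative by the maximum principle, and $m\sum_kv_k=1$. For $S_t=\{k:u_k>t\}$ we obtain

$$\sum_{e\in\partial S_t}|\nabla_eu|=\sum_{k\in S_t}(Kv)_k\le1\quad(t\in\mathbb R),\qquad |S_t|\le\frac1{mt}\quad(t>0). \tag{EC1}$$

This proves $|\nabla_eu|\le1$. The energy identity follows by pairing the equation with $u$.

Let $\tilde u$ be $u$ truncated to the interval $[s,s+\ell]$. By (EC1),

$$\|\nabla\tilde u\|^2\le\sum_e|\nabla_e\tilde u|\,|\nabla_eu|=\int_s^{s+\ell}\sum_{e\in\partial S_t}|\nabla_eu|\,dt\le\ell.$$

At most $\Delta|S_s|$ edges have $\nabla_e\tilde u\ne0$. If $|S_s|\le I/2$, then (G) and Cauchy–Schwarz give

$$\alpha\ell\sqrt{|S_{s+\ell}|}\le\int_s^{s+\ell}|\partial S_t|\,dt=\sum_e|\nabla_e\tilde u|\le\sqrt{\Delta\ell|S_s|}.$$

Thus $|S_{s+\ell}|\le|S_s|/2$. The same halving argument applies to $-u$.

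Let $t_0$ be a median of $u$. At most $2^{-j}I/2$ vertices have $u<t_0-j\ell$, so the average of $(t_0-u)^+$ is at most $\ell$. As $u$ has average zero, $t_0\le\ell$. Hence $|S_\ell|\le\min\{I/2,1/m\}$. After $\lfloor\log_2(1/m)\rfloor+1$ further halvings the level set is empty, so $\max u\le R(m)$. ∎

We will also use the following fact. A Gaussian vector on $V$ with precision operator $Q$ satisfies

$$\operatorname{Var}\langle f,\phi\rangle=\sup_{0\ne\psi\in V}\frac{\langle f,\psi\rangle^2}{\langle\psi,Q\psi\rangle}. \tag{EC2}$$

### EC2.4. Proof of Lemma 2

FCFS is stable because $D(S)\le\sum_{i\in S}a_i(\eta)<|S|$. For $e=(i,k)$, put $b_e=\eta_e(i)-\eta_e(k)$, so that $1-b_e^2=4\eta_e(i)\eta_e(k)$. Then (1) becomes

$$H(w)=\sum_i\big[(1-a_i(\eta))w_i+w_i^-\big]+U(w),\qquad U(w)=\sum_e\frac{\lambda_e}2\big(|\nabla_ew|+b_e\nabla_ew\big)\ge0. \tag{EC3}$$

*Step 1: a hard floor.* Let $p_+$ be the density on $\{w\ge0\}$ proportional to $\exp(-H_+)$, where $H_+=\varepsilon\sum_iw_i+U$. The minimum function is supermodular, so $p$ is log-supermodular. The ratio $p_+/p$ is increasing. By (T1),

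$$I\,L^{\rm FCFS}\le\mathbb E_+\sum_iw_i.$$

Since $H_+$ is positively homogeneous, $\int_{w\ge0}\exp(-tH_+)\,dw$ is proportional to $t^{-I}$. Differentiating at $t=1$ gives $\mathbb E_+H_+=I$. Hence $L^{\rm FCFS}\le1/\varepsilon$.

*Step 2: separating level and shape.* Assume $J(\eta)<\infty$. Let $\bar w$ be the average coordinate of $w$, and change variables to $\min_iw_i$ and $\phi=\delta(w-\bar w\mathbf 1)$. The Jacobian is constant. Put

$$Y=-\min_i\phi_i,\qquad B=\sum_e\kappa_eb_e\nabla_e\phi.$$

Then $\bar w=\min_iw_i+Y/\delta$ and

$$H_+=\varepsilon I\min_iw_i+hIY+B+\sum_e\kappa_e|\nabla_e\phi|.$$

Under $p_+$, the minimum is exponential with mean $1/(\varepsilon I)$. The shape $\phi$ has the free law reweighted by $\exp(-B-hIY)$. Let $\mathbb E$ denote expectation under the free law. Jensen's inequality gives

$$hI\,\mathbb E_+Y\le\log\mathbb E_+\exp(hIY)=\log\mathbb E\exp(-B)-\log\mathbb E\exp(-B-hIY). \tag{EC4}$$

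*Step 3: the two expectations.* By (EC2) and Cauchy–Schwarz, $\operatorname{Var}(B\mid r)\le\sum_er_e\kappa_e^2b_e^2$. Lemma EC1 then gives

$$\mathbb E\exp(-B)\le\prod_e(1-b_e^2)^{-1}=\exp J(\eta).$$

The free law is symmetric and $B$ is odd, so $\mathbb EB=0$ and $\mathbb EY=\Phi$. Jensen's inequality gives $\mathbb E\exp(-B-hIY)\ge\exp(-hI\Phi)$. Symmetry also gives

$$\mathbb E\exp(-B-hIY)\ge\exp(-hIA)\,\mathbb E[\cosh B;\ \|\phi\|_\infty\le A]\ge\exp(-hIA)\,\mathbb P(\|\phi\|_\infty\le A).$$

Substitute these bounds into (EC4), and use $L^{\rm FCFS}\le1/(\varepsilon I)+\mathbb E_+Y/\delta$. ∎

### EC2.5. Proof of Lemma 3

*Step 1: adding a quadratic penalty.* Fix $r$. Let $\phi^m$ be the centered Gaussian vector on $V$ with precision $K_r+m$. With $u$ as in Lemma EC2, every $\psi\in V$ satisfies $\psi_i=\langle\nabla u,\nabla\psi\rangle+m\langle u,\psi\rangle$. By (EC2) and Cauchy–Schwarz,

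$$\operatorname{Var}(\phi_i^m)\le v_i(r,m):=\sum_er_e(\nabla_eu)^2+m\|u\|^2. \tag{EC5}$$

Let $g$ be an independent standard normal. Inserting the factor $\exp(-h\|\phi\|^2/2)\le1$ and applying (T2) to $\phi^h$ gives

$$\mathbb P(\|\phi\|_\infty\le A\mid r)\ge\det(\mathrm{Id}+hK_r^{-1})^{-1/2}\prod_i\mathbb P\big(\sqrt{v_i(r,h)}\,|g|\le A\mid r\big). \tag{EC6}$$

Every factor on the right decreases in $r$. By Lemma EC1, we may bound its expectation from below by taking the $r_e$ to be independent exponentials of mean two. Write $\mathbb E'$ and $\mathbb P'$ for this law. By (T1), the expectation of the product is then at least the product of the expectations.

*Step 2: the determinant.* We have

$$\log\det(\mathrm{Id}+hK_r^{-1})=\int_0^h\operatorname{tr}(K_r+m)^{-1}\,dm=\int_0^h\sum_i\operatorname{Var}(\phi_i^m)\,dm.$$

By Lemma EC2, $\mathbb E'v_i(r,m)\le2R(m)$. Also $\int_0^hR(m)\,dm\le2hR(h)$. Hence (EC5) and Jensen's inequality give

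$$\mathbb E'\det(\mathrm{Id}+hK_r^{-1})^{-1/2}\ge\exp(-2IhR(h)).$$

*Step 3: the remaining factors.* Take $m=h$. Since $|\nabla_eu|\le1$,

$$\mathbb E'\exp\big(\tfrac12\sqrt{v_i}\,g\big)=\mathbb E'\exp(v_i/8)=\exp\big(h\|u\|^2/8\big)\prod_e\Big(1-\frac{(\nabla_eu)^2}4\Big)^{-1}\le\exp(R(h)/3).$$

For $A=R(h)+2\log(2/h)$, Markov's inequality gives $\mathbb P'(\sqrt{v_i}\,|g|>A)\le h$. Combining the three steps,

$$\mathbb P(\|\phi\|_\infty\le A)\ge\exp(-2IhR(h))(1-h)^I\ge\exp\big(-2Ih(R(h)+1)\big).$$

Both $A$ and $2(R(h)+1)$ are at most $C(\alpha,\Delta)\log(1/h)$. ∎

### EC2.6. Proofs of Theorem 1 and Corollaries 1 and 2

*Theorem 1.* If $h\le1/2$, use Lemma 3 in (2) with $A=C\log(1/h)$. The minimum in (2) is then at most $2C\delta^{-1}\log(1/h)$. If $h>1/2$, then $\delta/\varepsilon<2$, and Lemma 2 gives $L^{\rm FCFS}\le1/\varepsilon\le2\delta^{-1}\log(1+\delta/\varepsilon)$. ∎

*Corollary 1.* Apply Theorem 1 to even splitting, for which $J=0$. Apply Proposition 1 with $d=2$ and $\beta=\Delta\delta$. ∎

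*Corollary 2.* Assign each edge $\{i,k\}$ of $\Gamma$ to one region $e$ as in the hypothesis. From that region, split off a Poisson stream of rate $2\delta/\Delta$ and restrict it to $\{i,k\}$. Let $d_{ei}\le\Delta$ count the edges at $i$ assigned to $e$. Split the remaining calls of $e$ into streams restricted to single servers $i$, with rates $x_{ei}-d_{ei}\delta/\Delta$. These rates are nonnegative, and all the streams together have rate $\lambda_e$.

The resulting system has overlap graph $\Gamma$, which is connected by (G). It satisfies (P) with parameter $\delta/\Delta$, and even splitting gives it the workloads of the original static policy. Theorem 1 applies with $J=0$. For the lower bound, apply Proposition 1 to the original system with $d=\Delta$ and $\beta=2\Delta\delta$. ∎

### EC2.7. Proof of Theorem 2

*Step 1: reduction to $\Phi$.* Under (B), Lemma 2 gives

$$L^{\rm FCFS}\le\frac1{\varepsilon I}+\frac\Phi\delta. \tag{EC7}$$

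For the reverse direction, write $w=s\mathbf 1+\phi/\delta$. By (EC3), the density of $(s,\phi)$ relative to $ds$ times the free law is proportional to

$$\exp(-\varepsilon Is)\exp\Big(-\sum_i(s+\phi_i/\delta)^-\Big).$$

The second factor equals $\mathbb P(Y'\le s\mid\phi)$, where $Y'=\max_i(-\phi_i/\delta-\xi_i)$ and the $\xi_i$ are independent exponentials of mean one. Therefore

$$L^{\rm FCFS}\ge\mathbb E_p\,s=\frac1{\varepsilon I}+\frac{\mathbb E[Y'\exp(-\varepsilon IY')]}{\mathbb E\exp(-\varepsilon IY')}.$$

The variable $Y'$ has exponential tails, so the last term tends to $\mathbb EY'$ as $\varepsilon\downarrow0$. Evaluating the maximum at a minimizer of $\phi$ gives $\mathbb EY'\ge\Phi/\delta-1$. It remains to show that $\Phi\asymp\mathcal T$. By (T5), $\mathbb E\max\zeta_i\asymp\sqrt{t_{\rm cov}/I}$, with constants depending on $\Delta$.

*Step 2: $\Phi\le C\mathcal T$.* Let $j^i=\nabla K^{-1}(\mathbf 1_i-\mathbf 1/I)$. Letting $m\downarrow0$ in Lemma EC2 gives $\|j^i\|_\infty\le1$. Moreover, $\|j^i-j^k\|=d_{ik}$. By (EC2),

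$$\operatorname{Var}(\phi_i-\phi_k\mid r)\le\sum_er_e(j_e^i-j_e^k)^2.$$

By (T3) and Lemma EC1, $\Phi\le\mathbb E\max_iX_i$, where $X_i=\sum_ej_e^i\sqrt{r_e}\,g_e$. Here the $r_e$ are independent exponentials of mean two and the $g_e$ are independent standard normals. For $|t|\le1/4$,

$$\mathbb E\exp(t(X_i-X_k))=\prod_e\big(1-t^2(j_e^i-j_e^k)^2\big)^{-1}\le\exp(4t^2d_{ik}^2/3).$$

Markov's inequality verifies the hypothesis of (T4), which gives the claim.

*Step 3: $\Phi\ge c\,\mathbb E\max\zeta_i$.* By (T3), $\mathbb E[\max\phi_i\mid r]$ increases in $r$. By Lemma EC1, we may therefore take $r_e=g_e^2/\Delta^2$ independently. Put

$$W_r=K^{-1/2}K_rK^{-1/2},\qquad P=\mathbb E\,W_r^{-1/2}.$$

If $z$ is an independent standard Gaussian vector on $V$, then $K^{-1/2}W_r^{-1/2}z$ has conditional covariance $K_r^{-1}$. Jensen's inequality in $r$ gives

$$\Phi\ge\mathbb E\max_i(K^{-1/2}Pz)_i.$$

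It suffices to show $P\succeq c\,\mathrm{Id}$. Then $K^{-1/2}P^2K^{-1/2}\succeq c^2K^{-1}$, and (T3) finishes the step.

Call an edge *short* if $r_e<\theta$. Edges are short independently, with a probability $q$ that tends to zero with $\theta$. For a short edge $e$, let $n_e$ count the short edges in its connected cluster. Put $n_e=0$ for other edges. At most $(6\Delta)^k$ connected sets of $k$ edges contain a given edge, so $\mathbb P(n_e=k)\le(6\Delta q)^k$ for $k\ge1$. Choose $\theta=\theta(\Delta)>0$ so that $\mathbb En_e^2\le1/(16\Delta)$.

Fix $f\in V$ with $\|\nabla f\|=1$. On each cluster, replace $f$ by its value at one vertex of the cluster, and call the result $f'$. A cluster with $n$ edges has at most $2n$ vertices. On each of them, $(f'-f)^2$ is at most $n$ times the sum of $(\nabla_ef)^2$ over the cluster. Hence

$$\mathbb E\|\nabla(f'-f)\|^2\le2\Delta\,\mathbb E\|f'-f\|^2\le4\Delta\sum_e\mathbb En_e^2\,(\nabla_ef)^2\le\frac14.$$

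It follows that $\mathbb E\langle\nabla f,\nabla f'\rangle\ge1/2$ and $\mathbb E\|\nabla f'\|^2\le9/4$. Since $\nabla f'$ vanishes on short edges, $\langle f',K_rf'\rangle\le\|\nabla f'\|^2/\theta$.

Let $y=K^{1/2}f$, an arbitrary unit vector of $V$, and let $y'=tK^{1/2}f'$ with $t>0$. Using $x^{-1/2}\ge(1+x)^{-1}$,

$$\begin{aligned}\langle y,Py\rangle&\ge\mathbb E\langle y,(\mathrm{Id}+W_r)^{-1}y\rangle\\&\ge\mathbb E\big[2\langle y,y'\rangle-\langle y',(\mathrm{Id}+W_r)y'\rangle\big]\ge t-\tfrac94(1+1/\theta)t^2.\end{aligned}$$

Optimizing over $t$ gives $P\succeq(9+9/\theta)^{-1}\mathrm{Id}$.

*Step 4: $\Phi\ge c\log I$.* The quantity $\Phi$ depends only on the graph and the $\kappa_e$. Consider the balanced system with these $\kappa_e$ and with $\delta=1/(2\Delta)$ and $\varepsilon=\delta/I$. Its primary rates are nonnegative. Proposition 1 and (EC7) give

$$\frac{\log I}{8\Delta\delta}\le L^{\rm FCFS}\le\frac{1+\Phi}\delta.$$

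Step 3 and $t_{\rm cov}\ge I-1$ show that $\Phi$ is bounded below by a positive constant depending on $\Delta$. Hence $\Phi\ge c\log I$, and together with Step 3, $\Phi\ge c\,\mathcal T$. ∎

### EC2.8. Proof of Proposition 2

Let $n_i$ be the number of calls at server $i$. When $n_i>0$, its arrival rate is $1-\varepsilon-\delta\sum_{k\sim i}\mathbb 1\{n_k=0\}$. Thus $n_i$ is dominated by one plus a stable $M/M/1$ queue, and the chain is ergodic with all moments finite. By symmetry, each server has mean arrival rate $1-\varepsilon$ and idle probability $\varepsilon$. Setting the stationary drift of $n_i^2$ to zero gives

$$\varepsilon\,\mathbb En_i+\delta\sum_{k\sim i}\mathbb E[n_i\mathbb 1\{n_k=0\}]=1-\varepsilon.$$

The arrival rate at each server increases with the other queue lengths, so the chain is monotone. A monotone chain on a finite partially ordered set that jumps only between comparable states preserves positive correlations (Harris 1977). Apply this with capped queues and an empty initial state, then let the cap and the time tend to infinity. We get $\mathbb E[n_i\mathbb 1\{n_k=0\}]\le\varepsilon\,\mathbb En_i$, which proves the claim. ∎

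### EC2.9. Proof of Proposition 3

We first record a density bound. By (1), $\partial_i\log p\ge-(1-\lambda_i)$. So the conditional density of $w_i$ given the other coordinates is at most $1-\lambda_i$. Consequently, for $k\ne i$,

$$\text{the density of }w_i-w_k\text{ is at most }1-\lambda_i. \tag{EC8}$$

Send 95% of the calls of each horizontal region toward column $n/2$, and split vertical regions evenly. All workloads then equal $1-\varepsilon$, and all flows are at least $\delta/10$. Thus FCFS is stable, and Corollary 2 gives a policy with $L=O(\log n)$.

Now consider plain FCFS. Index the servers of one row by their columns, and put $X_k=w_k-w_{k+1}$ for $0\le k<n/2$. By symmetry, the rate per row at which columns $-k,\dots,k$ receive calls is

$$(2k+1)(1-\varepsilon)+1.8\delta-4\delta\big(\mathbb P(X_k>0)-\tfrac12\big).$$

This is at most $2k+1$. Since $n\varepsilon=\delta/10$, we obtain $\mathbb P(X_k\le0)\le0.075$.

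As $H$ is convex, $X_k$ has a log-concave density. Every such variable satisfies $\mathbb P(X\le\mathbb EX)\ge\exp(-1)$ (Grünbaum's inequality; see Lovász and Vempala 2007). The density is at most one by (EC8), so $\mathbb EX_k\ge\exp(-1)-0.075>1/4$.

On $\{w_i<0\}$ we have $\partial_i\log p\ge\lambda_i\ge0.4$, so $\mathbb Ew_i\ge-3$ for every server. Therefore $\mathbb Ew_k\ge(n/2-|k|)/4-3$ for $|k|\le n/2$. Averaging over the columns gives $L^{\rm FCFS}\ge n/16-3$. ∎

### EC2.10. Proof of Proposition 4

We use the classical device of shifting the surface by a slowly varying function. Index the $n$ columns by integers $k$ with $|k|\le n/2$. Give the $b$ servers in column $k$ the value $f=t(1-|k|/\ell)^+$, where

$$t=\frac1{16}\min\left\{\frac1{\varepsilon\ell b},\ \frac1\delta\sqrt{\frac\ell b}\right\}.$$

Then $\sum_if_i=t\ell b$ and $\|\nabla f\|^2=2bt^2/\ell$.

Each $\nabla_ew$ is symmetric by reflection, and its density is at most $\varepsilon+4\delta\le5\delta$ by (EC8). Hence $\mathbb E|\nabla_ew+x|-\mathbb E|\nabla_ew|\le5\delta x^2$ for all $x$. Adding $f\ge0$ cannot increase $\sum_iw_i^-$. By (EC3), the relative entropy of the law of $w+f$ with respect to $p$ is therefore

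$$\mathbb E[H(w+f)-H(w)]\le\varepsilon t\ell b+10\delta^2bt^2/\ell\le1/8.$$

By Pinsker's inequality, the two laws are within total variation distance $1/4$. For a server $i$ in column $0$,

$$\mathbb P(w_i>t)\ge\mathbb P(w_i>0)-\tfrac14=\tfrac34-\varepsilon\ge\tfrac14.$$

By symmetry, $L^{\rm FCFS}=\mathbb Ew_i^+\ge t/4$. ∎
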